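\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\newcommand{\ati}{\mathrm{ati}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\reg}{\mathrm{reg}}

\title{A Leave-One-Out Proof for General Loss Column Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Woodruff and Zhong proved that if an entrywise loss $g$ is approximately monotone, obeys an approximate triangle inequality and has a regression solver, then one can efficiently select $O(k\log n)$ columns of an $n\times n$ matrix that compete with its best rank-$k$ approximation. Their approximation factor is $O(k\log k)$ times the three parameters of $g$. We give a one-page proof of this theorem, with $8k+4$ in place of $O(k\log k)$. It rests on a deterministic fact: in any list of columns, all but $k$ of those that are close to a given rank-$k$ matrix are also close to the span of the rest of the list. This fact follows from a single linear dependence. The proof uses no determinants or well-conditioned bases, and it needs no estimate of the noise in the sampled columns.
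\end{abstract}

\section{Introduction}

The right way to measure the error of a low rank approximation depends on the noise in the data. Squared error suits Gaussian noise, whereas outliers call for losses such as $\ell_1$, Huber or Tukey; see \cite{uhzb16}. Each of these has the form $\|C\|_g=\sum_{i,j}g(C_{i,j})$ for some $g:\R\to\R_{\ge0}$. In column subset selection we are given $A\in\R^{n\times n}$, and we look for a few of its columns whose span fits $A$ with error comparable to
\[
\OPT=\min_{\rank(A')\le k}\|A'-A\|_g .
\]

Chierichetti et al.\ \cite{cgk17} showed that repeated uniform sampling finds such columns for $\ell_p$ losses. Song, Woodruff and Zhong \cite{swz19} extended this to a broad class of losses that need not be scale-invariant. Their algorithm is short. Much of its analysis goes into showing that a random sample carries little noise, and into adding up the resulting bounds over the rounds. This suggests a question.

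\begin{question}
Can uniform column sampling be analyzed for general losses without proving anything about the noise in the sample?
\end{question}

\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$, and $A_j$ for column $j$ of $A$. For a set or list $H$ of indices, $A_H$ consists of the corresponding columns; a list may have repeated entries. Put
\[
\cost(H,j)=\min_x\|A_Hx-A_j\|_g .
\]
This depends only on the span of $A_H$ and on $A_j$, and it cannot increase when the span grows. A minimum that is not attained is read as an infimum.

\subsection{Our Results}

The answer is yes, and it leads to a short, self-contained proof of the main theorem of \cite{swz19}.

\subsubsection{The Upper Bound for General Losses}

The hypotheses are the three introduced in \cite{swz19}.

\medskip
\noindent{\bf Approximate triangle inequality.}
All reals $x_1,\dots,x_t$ satisfy $g(\sum_i x_i)\le\ati_{g,t}\sum_i g(x_i)$.

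\medskip
\noindent{\bf Monotone property.}
If $|x|\le|y|$, then $g(x)\le\mon_g\cdot g(y)$.

\medskip
\noindent{\bf Regression property.}
Given $M\in\R^{n\times d}$ and $B\in\R^{n\times m}$, a solver running in time $\mathcal T_{\reg,g,n,d,m}$ returns estimates $v_1,\dots,v_m$ such that, with probability $1-1/\poly(nm)\ge 2/3$,
\[
\min_x\|Mx-B_j\|_g\le v_j\le\reg_{g,d}\cdot\min_x\|Mx-B_j\|_g\qquad\text{for all }j\in[m].
\]
The solver of \cite{swz19} also returns coefficients, which we do not use.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$, $k\in[n]$ and $k'=2k+1$. Suppose that $g$ has the monotone property, the regression property for $(d,m)=(k',n)$, and the approximate triangle inequality for some $t\ge k+1$. Then Algorithm~\ref{alg:main} takes $\widetilde O(n+\mathcal T_{\reg,g,n,k',n})$ time and returns a set $S\subseteq[n]$ of size $O(k\log n)$ which, with probability at least $0.99$, satisfies
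\[
\min_{X\in\R^{|S|\times n}}\|A_SX-A\|_g\le 4t\cdot\ati_{g,t}\cdot\mon_g\cdot\reg_{g,k'}\cdot\OPT .
\]
\end{theorem}

Taking $t=k'$ gives Theorem~1.2 of \cite{swz19}, with $8k+4$ in place of $O(k\log k)$. The hypotheses, running time, number of columns and success probability are the same. We do not assume that $g$ is even or that $g(0)=0$.

\subsubsection{Lower Bound on the Approximation Factor}

For the $\ell_0$ loss, which counts nonzero entries, $\ati_{g,t}=\mon_g=1$. With $t=k+1$ and an exact (inefficient) solver, Theorem~\ref{thm:main} shows that some $O(k\log n)$ columns achieve the factor $4(k+1)$. Bringmann, Kolev and Woodruff \cite[Lemma 3]{bkw17} proved an $\Omega(k)$ lower bound for subsets of size $k$, and their argument also applies to larger subsets.

\begin{fact}\label{fac:lower}
For $n>2k$ there is $A\in\R^{n\times n}$ with $\OPT>0$ under the $\ell_0$ loss such that every $S$ of size at most $(n-k)/2$ has $\min_X\|A_SX-A\|_0\ge\frac{k+1}{2}\OPT$.
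\end{fact}

Thus the short proof gives the right dependence on $k$ for this class of losses. Fact~\ref{fac:lower} is verified in Appendix~\ref{sec:hard} and is not used for Theorem~\ref{thm:main}.

\subsection{Overview of our Approach and Related Work}

Fix an optimal rank-$k$ matrix $A^*$, and call $\|A^*_j-A_j\|_g$ the \emph{noise} of column $j$. The algorithms of \cite{cgk17,swz19} sample $O(k)$ of the $m$ surviving columns, delete a constant fraction that the sample fits well, and repeat. We keep this scheme.

\paragraph{Earlier analyses.}
In \cite{swz19}, a random test column is added to the sample, and a basis of maximum determinant is chosen among the corresponding columns of $A^*$. If the test column is outside this basis, Cramer's rule bounds its fitting cost in terms of its own noise and the total noise of the sample (Lemmas 2.1 and 2.2 there). One noisy sampled column spoils this bound. Hence one shows that the sample avoids the $m/(100k)$ noisiest columns, and that conditionally on this its total noise is small (Claim 2.3). A separate estimate treats the test column (Claim 2.4), and the estimates are then combined (Lemma 2.5). Finally, one shows that the noise of each column is charged in $O(\log k)$ rounds.

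Later work obtains better factors for narrower classes of losses, using further tools. Mahankali and Woodruff \cite{mw21} replace determinants by Lewis weights for $\ell_p$ with $1\le p<2$. Woodruff and Yasuda \cite{wy23} treat losses of at least linear growth with $O(k\log\log k\cdot\log^2n)$ columns. They group the columns by noise level and use well-conditioned spanning sets, whose construction was simplified in \cite{bmv23}. They also remove the $\log k$ factor in their settings and point out that their method for doing so is general, so we claim no priority for that improvement.

\paragraph{Our argument.}
We never choose a basis. Instead we fix a level $\tau$ and count, in an arbitrary list, the columns of noise at most $\tau$ that the rest of the list fits poorly. There are at most $k$: any $k+1$ of them are dependent in $A^*$, and the one with the largest coefficient is fitted well by the others. Noisy columns in the list do no harm, since they receive coefficient zero. The count holds for \emph{every} list, so we need not show that the sample avoids noisy columns, or even that it contains enough columns of low noise.

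With $\tau$ equal to the $\lceil m/4\rceil$-th largest noise in the whole matrix, symmetry shows that a constant fraction of the survivors is likely to be fitted well. The $\ell$-th last column to be deleted can then be charged to one column, the $\lceil\ell/4\rceil$-th noisiest. This replaces the accounting across rounds. Sampling with replacement also removes the separate treatment of small $m$.

\paragraph{Ideas taken from earlier work.}
Besides the sampling scheme, we take from \cite{swz19} the device of keeping the best of several trials. The symmetry between a test column and the sample appears in \cite{cgk17,swz19}, and in abstract form it is the sampling lemma of G\"artner and Welzl \cite{gw01}. Comparing a quantile of the fitting costs with a quantile of the optimal costs goes back to the analysis of $k$-median by Mettu and Plaxton \cite{mp02}. Disregarding a constant fraction of the noisiest columns is also an idea of \cite{wy23}. Dividing a linear dependence by its largest coefficient is folklore. Our contribution is the leave-one-out count and the resulting short analysis.

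\section{Algorithm for General Loss Column Selection}\label{sec:alg}

We begin with the size and time bounds for Algorithm~\ref{alg:main}. Each round deletes at least an eighth of $T$, and $n(7/8)^L\le ne^{-L/8}<1$, so there are at most $L=O(\log n)$ rounds. Hence $|S|\le(2k+1)L$. There are at most $L^2$ trials, each consisting of $2k+1$ draws, one call to the solver and one sort. The running time is therefore $\widetilde O(n+\mathcal T_{\reg,g,n,k',n})$. The rest of this section states the steps of the error bound, and Appendix~\ref{sec:proofs} proves them in full.

\begin{algorithm}[ht]
\caption{Column selection for a general loss (ties are broken arbitrarily)}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SelectColumns}{$A,k,g$}
\State $S\gets\emptyset$,\quad $T\gets[n]$,\quad $L\gets100+\lceil8\ln n\rceil$
\While{$T\ne\emptyset$}\Comment{a round}
  \For{$i=1,\dots,L$}\Comment{a trial}
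    \State $H_i\gets$ a list of $2k+1$ independent uniform draws from $T$
    \State $v\gets$ the estimates returned by the solver on $(A_{H_i},A)$
    \State $R_i\gets$ the $\lceil|T|/8\rceil$ indices $j\in T$ with smallest $v_j$
    \State $c_i\gets\max_{j\in R_i}v_j$
  \EndFor
  \State Choose $i$ minimizing $c_i$, add the entries of $H_i$ to $S$, and delete $R_i$ from $T$
\EndWhile
\State\Return $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Leave-One-Out Properties of Column Sampling}

Fix any matrix $A^*$ of rank at most $k$, and set
\[
\Delta=A^*-A,\qquad\delta_j=\|\Delta_j\|_g,\qquad\beta=t\cdot\ati_{g,t}\cdot\mon_g .
\]
For the analysis only, number the columns so that $\delta_1\ge\dots\ge\delta_n$. For a list $U$, let $U_{-i}$ be $U$ with position $i$ omitted. The first lemma is the only place where we use the rank of $A^*$ or the two structural properties of $g$.

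\begin{lemma}\label{lem:loo}
For every list $U=(u_1,\dots,u_s)$ of column indices and every $\tau\ge0$, at most $k$ positions $i$ satisfy both $\delta_{u_i}\le\tau$ and $\cost(U_{-i},u_i)>\beta\tau$.
\end{lemma}

In a list of independent uniform draws, each position is equally likely to be one of these exceptions. This gives the guarantee for a single trial.

\begin{lemma}\label{lem:trial}
Let $T\subseteq[n]$ have size $m\ge1$, and let $H$ be a list of $2k+1$ independent uniform draws from $T$. Call $H$ \emph{good} if at least $m/8$ indices $j\in T$ have $\cost(H,j)\le\beta\,\delta_{\lceil m/4\rceil}$. Then $H$ is good with probability at least $1/7$.
\end{lemma}

\subsection{Correctness of the Algorithm}

By Lemma~\ref{lem:trial}, it is very likely that every round contains a good trial. The algorithm does not know the numbers $\delta_j$, but the score $c_i$ of the trial it keeps is no larger than that of a good one. List the columns in reverse order of deletion as $j_1,\dots,j_n$, in any order within a round. At least $\ell$ columns are present in the round that deletes $j_\ell$. We deduce that, with probability at least $0.99$,
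\begin{equation}\label{eq:pointwise}
\cost(S,j_\ell)\le\reg_{g,k'}\cdot\beta\,\delta_{\lceil\ell/4\rceil}\qquad\text{for all }\ell\in[n].
\end{equation}
Summing over $\ell$ gives Theorem~\ref{thm:main}; see Appendix~\ref{sec:proof_main}.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:loo}}

\begin{proof}
Suppose that $I$ is a set of $k+1$ such positions. Since $\rank(A^*)\le k$, there is a nontrivial relation $\sum_{i\in I}\lambda_iA^*_{u_i}=0$. Scale it so that a coefficient of largest magnitude, say $\lambda_p$, equals $-1$. Then
\[
\sum_{i\in I\setminus\{p\}}\lambda_iA_{u_i}-A_{u_p}=\sum_{i\in I}\lambda_iA_{u_i}=\sum_{i\in I}(-\lambda_i)\Delta_{u_i}.
\]
Pad the last sum to $t$ terms with copies of $0\cdot\Delta_{u_p}$. All coefficients lie in $[-1,1]$, so by monotonicity each term has loss at most $\mon_g\cdot\tau$. The approximate triangle inequality, applied in each coordinate, gives $\cost(U_{-p},u_p)\le\ati_{g,t}\cdot t\cdot\mon_g\cdot\tau=\beta\tau$. This contradicts $p\in I$.
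\end{proof}

\subsection{Proof of Lemma~\ref{lem:trial}}

\begin{proof}
Put $\tau=\delta_{\lceil m/4\rceil}$, and append to $H$ one more independent uniform draw $j\in T$. Fewer than $m/4$ columns have noise above $\tau$. The $2k+2$ positions of $(H,j)$ are exchangeable, so Lemma~\ref{lem:loo} gives
\[
\Pr[\cost(H,j)>\beta\tau]
\le\Pr[\delta_j>\tau]+\Pr[\delta_j\le\tau,\ \cost(H,j)>\beta\tau]
\le\frac14+\frac{k}{2k+2}\le\frac34 .
\]
Thus the fraction of $j\in T$ with $\cost(H,j)>\beta\tau$ has mean at most $3/4$. By Markov's inequality, it exceeds $7/8$ with probability at most $6/7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\begin{proof}
The size and time bounds were shown at the start of Section~\ref{sec:alg}. By Lemma~\ref{lem:trial}, whatever happened earlier, a round has no good trial with probability at most $(6/7)^L$. So some round lacks a good trial with probability at most $L(6/7)^L<0.005$, as $L\ge100$. Some call to the solver fails with probability at most $L^2/\poly(n)\le0.005$.\footnote{For $n$ below a constant, ensure this by replacing each call with the coordinatewise median of $O(1)$ calls.} Assume that neither event occurs.

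In a round with $|T|=m$, a good trial has $c_i\le\reg_{g,k'}\cdot\beta\,\delta_{\lceil m/4\rceil}$, and hence so does the chosen trial. For the chosen trial, every deleted column $j$ satisfies $\cost(S,j)\le\cost(H_i,j)\le v_j\le c_i$. The round that deletes $j_\ell$ starts with $j_1,\dots,j_\ell\in T$, so $m\ge\ell$ and $\delta_{\lceil m/4\rceil}\le\delta_{\lceil\ell/4\rceil}$. This proves \eqref{eq:pointwise}. Each index equals $\lceil\ell/4\rceil$ for at most four values of $\ell$, so
\[
\min_X\|A_SX-A\|_g=\sum_{\ell=1}^n\cost(S,j_\ell)\le4\beta\cdot\reg_{g,k'}\sum_{j=1}^n\delta_j=4\beta\cdot\reg_{g,k'}\cdot\|A^*-A\|_g .
\]
Take $A^*$ optimal.\footnote{If $\OPT$ is not attained, let $\|A^*-A\|_g$ decrease to it. The events that the last bound holds then decrease, and each has probability at least $0.99$, so their intersection does too.}
\end{proof}

\section{Hardness for the $\ell_0$ Loss}\label{sec:hard}

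We follow \cite[Lemma 3]{bkw17}, with a Cauchy matrix in place of a Gaussian one.

\begin{proof}[Proof of Fact~\ref{fac:lower}]
Let $d=n-k>k$, and let $G\in\R^{k\times d}$ have entries $G_{i,j}=1/(i+j)$. Every square submatrix of $G$ is nonsingular, by Cauchy's determinant formula. Set
\[
A=\begin{pmatrix}G&0\\ I_d&0\end{pmatrix}\in\R^{n\times n}.
\]
This matrix has rank $d$, and erasing $I_d$ leaves rank $k$, so $0<\OPT\le d$.

If $y\in\R^d$ has $w\ge1$ nonzero entries, then $Gy$ has at most $w-1$ zero entries, since otherwise $G$ would have a singular $w\times w$ submatrix. Hence $\|Gy\|_0+\|y\|_0\ge k+1$. For $j\in[d]\setminus S$, every residual $A_Sx-A_j$ has the form $(Gy,y)$ with $y_j=-1$. The total error is therefore at least $(d-|S|)(k+1)\ge\frac{k+1}{2}\OPT$.
\end{proof}

\end{document}
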